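\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Pol}{\mathcal P}
\newcommand{\K}{\mathcal K}
\newcommand{\sect}[1]{\bigskip\begin{center}{\sc #1}\end{center}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\rem}[1]{\par\medskip\noindent{\it Remark #1.}\ }
\newcommand{\eop}{\hfill$\Box$\par}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Exponential Orlicz Spaces: Two Sharp Thresholds\\
for Fourier Multipliers, with Applications.}

\bigskip
{\bf Abstract}
\end{center}

{\it We prove two lower bounds for the growth, as $p\to\infty$, of the $L_p$
norms of a Fourier multiplier on the circle. Growth $o(p)$ forces the symbol to
be weakly almost periodic. Growth $o(\sqrt p)$ forces it to be a uniform limit
of Fourier--Stieltjes transforms. Examples show that in neither statement can
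$o$ be replaced by $O$.

We apply the first bound to exponential Orlicz spaces. In particular, no fixed
rearrangement or grouping of the trigonometric system sums the Fourier series of
all functions of $\exp L^m$ in the norm of $\exp L^n$ when $n>m/(m+1)$.}

\medskip
{\it Mathematics Subject Classification} (2020): 42A45, 46E30, 43A60, 42A20.

\sect{1. INTRODUCTION.}

Let $\T=\mathbb R/2\pi\Z$ carry normalized Lebesgue measure. We write
$|\cdot|_p$ for the $L_p$ norm, $e_k(x)=e^{ikx}$, $\Pol$ for the trigonometric
polynomials, and $\|f\|_A=\sum_k|\hat f(k)|$ for the norm of the Wiener algebra.

Let $\Psi$ be the class of positive continuous nondecreasing functions $\psi$ on
$[2,\infty)$ for which $p\log\psi(p)$ is convex. Following Ostrovsky [12], put
$$
\|f\|_{G(\psi)}=\sup_{p\ge2}|f|_p/\psi(p).
$$
For $\psi(p)=p^{1/m}$, $m>0$, this is the space $G_m=\exp L^m$. We also allow
$\psi\equiv1$, which gives $L_\infty$. The closure of $\Pol$ in $G(\psi)$ is
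denoted by $G^0(\psi)$.

\head{Definition.} {\it For $\lambda\in\ell_\infty=\ell_\infty(\Z)$ let
$T_\lambda f=\sum_k\lambda(k)\hat f(k)e_k$, and let
$$
\kappa(\lambda;p,\psi)=\sup\{|T_\lambda f|_p:\ f\in\Pol,\
\|f\|_{G(\psi)}\le1\},\qquad p\ge2 .
$$
When $\psi\equiv1$ we write $\kappa(\lambda;p)$.}
\medskip

We say that $T_\lambda$ {\it acts from $G(\psi)$ to $G(\nu)$} if it is bounded
on $\Pol$ for these norms, that is, if $\kappa(\lambda;p,\psi)\le C\nu(p)$.
Since
$$
\|\lambda\|_\infty\le\kappa(\lambda;p)\le\|T_\lambda\|_{p\to p},
$$
a lower bound for $\kappa(\lambda;p)$ is also one for the norm on $L_p$.

By [12, Theorem 8], an operator whose $L_p$ norms are $O(p^a)$ acts from $G_m$
to $G_{m/(am+1)}$. It is remarked there that the familiar examples have $a=0$,
$1/2$ or $1$. The Hilbert transform and the Fourier sums have $a=1$, and
[12, Lemma 1] shows that the resulting index $m/(m+1)$ is optimal for the
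Hilbert transform when $m\ge1$; see [13] for further work on Fourier series in
these spaces. We ask how much can be gained by changing the operator. It turns
out that $1/2$ and $1$ are exactly the exponents at which two new kinds of
symbols become possible.

Let $FS$ be the set of sequences $k\mapsto\int e_k\,d\mu$, where $\mu$ is a
complex measure on $\T$, and let $\overline{FS}$ be its closure in
$\ell_\infty$. Put $\tau_k\lambda=\lambda(\cdot+k)$. The sequence $\lambda$ is
{\it weakly almost periodic}, $\lambda\in WAP$, if its shifts form a relatively
weakly compact subset of $\ell_\infty$. By Grothendieck's criterion [8], this
holds if and only if
\begin{equation}\label{dl}
\lim_i\lim_j\lambda(x_i+y_j)=\lim_j\lim_i\lambda(x_i+y_j)
\end{equation}
for all sequences of integers for which both sides exist. One has
$\overline{FS}\subset WAP$ (Eberlein [5]), and the inclusion is strict
(Rudin [17]). It is classical that $\kappa(\lambda;p)=O(1)$ if and only if
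$\lambda\in FS$. In Section 2 we prove:
$$
\begin{array}{lcll}
\kappa(\lambda;p)=o(\sqrt p)&\Longrightarrow&\lambda\in\overline{FS}
&\quad\mbox{(Theorem 1),}\\[1mm]
\liminf_{p\to\infty}\kappa(\lambda;p)/p=0&\Longrightarrow&\lambda\in WAP
&\quad\mbox{(Theorem 3).}
\end{array}
$$
No regularity or thinness of the symbol is assumed. The first implication fails
for $O(\sqrt p)$, by an example built in Theorem 2. The second, which is our
main result, fails for $O(p)$ because of the Hilbert transform. We have not
found either implication in the literature; the nearest earlier results are
described in Remarks 2, 3 and 5.

In Section 3 we show that a multiplier which loses less than the Hilbert
transform on a single space $G(\psi)$ has an almost periodic symbol, up to a
sequence whose modulus has mean zero. In Section 4 we deduce that the loss in
the convergence of Fourier series cannot be reduced by any fixed rearrangement
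or grouping of the terms.

\rem{1} Constants $C$ are absolute unless a dependence is indicated or they occur
in a hypothesis. The constants $c$ in Theorems 3 and 5 depend on the data, and we
do not estimate them. A {\it mean} is a positive functional $M$ on $\ell_\infty$
with $M({\bf 1})=1$. It is {\it invariant} if $M\circ\tau_1=M$.

\sect{2. MAIN RESULTS.}

For fixed $p$ and $\psi$, the function $\kappa(\cdot\,;p,\psi)$ is a seminorm,
possibly infinite. It is lower semicontinuous for pointwise convergence. It does
not change when $\lambda$ is shifted or when $\lambda(k)$ is multiplied by
$e^{ik\theta}$.

For $f\in\Pol$ define an operator on $\ell_\infty$ by
$X_f=\sum_k\hat f(k)\tau_k$. Let $\K$ be the set of all limits of nets of
operators $X_f$ with $f$ real and $\|f\|_A\le1/2$. Here $X_f\to X$ means that
$(X_f\xi)(k)\to(X\xi)(k)$ for all $\xi\in\ell_\infty$ and $k\in\Z$. The
operators $X_f$ commute, but their limits need not. For $X\in\K$ and $s=\pm1$
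put $P_X(s)=(I+sX)/2$, so that
\begin{equation}\label{sum}
\sum_{s=\pm1}P_X(s)=I,\qquad\sum_{s=\pm1}sP_X(s)=X .
\end{equation}

\head{Lemma 1.} {\it Let $\lambda\in\ell_\infty$, $\psi\in\Psi$, $p\ge2$.

{\rm(A)} Let $X_1,\dots,X_n\in\K$, and let
$$
\Pi=\sum_{s\in\{\pm1\}^n}c(s)P_{X_1}(s_1)\cdots P_{X_n}(s_n),\qquad|c(s)|\le1 .
$$
Then $\kappa(\Pi\lambda;p,\psi)\le2^{n/p}\kappa(\lambda;p,\psi)$.

{\rm(B)} If $X\in\K$, $u\in\mathbb R$ and $u^2\le p$, then
$\kappa(e^{iuX}\lambda;p,\psi)\le6\,\kappa(\lambda;p,\psi)$.}

\head{Proof.} (A) We use transference with a Riesz product. Suppose first that
$X_j=X_{f_j}$, where $f_j(x)=\frac12\cos(k_jx+\theta_j)$, and let
$k=(k_1,\dots,k_n)$. On $\T^n$ put
$$
F(y)=\sum_sc(s)\prod_j\frac{1+s_j\cos(y_j+\theta_j)}2,\qquad
R(y)=\prod_j(1+\cos y_j).
$$
Then $|F|\le1$, and $R$ is a probability density bounded by $2^n$. With
$|w|=\sum_j|w_j|$ we have
$$
\Pi=\sum_{w\in\{0,\pm1\}^n}2^{-|w|}\hat F(w)\,\tau_{w\cdot k}.
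$$
For $g\in\Pol$ let $g_y(x)=g(x)F(y+xk)$. Then
$$
T_\lambda g_y(x)=\sum_{l,w}\hat g(l)\hat F(w)\lambda(l+w\cdot k)\,
e^{ilx}e^{iw\cdot(y+xk)} .
$$
Since $\hat R(w)=2^{-|w|}$ for these $w$, it follows that
$$
T_{\Pi\lambda}g(x)=\int_{\T^n}T_\lambda g_y(x)\,R(y+xk)\,dy .
$$
Jensen's inequality gives
$|T_{\Pi\lambda}g|_p^p\le2^n\int|T_\lambda g_y|_p^p\,dy$. As $|g_y|\le|g|$
pointwise, (A) holds in this case.

Every real $f\in\Pol$ with $\|f\|_A\le1/2$ is a convex combination of functions
$\frac12\cos(kx+\theta)$, and $\Pi$ is affine in each $X_j$. So (A) holds for all
such $f_1,\dots,f_n$. Now pass to the limit in $X_n$, then in $X_{n-1}$, and so
on. At each stage the operators to the left of the varying one are finite
combinations of shifts. Hence $\Pi\lambda$ converges pointwise, and lower
semicontinuity preserves the bound.

(B) Put $v=u/p$. Since $I+ivX=(1+iv)P_X(1)+(1-iv)P_X(-1)$, part (A) shows that
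this operator increases $\kappa$ by a factor of at most
$2^{1/p}\sqrt{1+v^2}\le e^{1.2/p}$. The norm convergent expansion
$$
e^{iuX}=e^{-p}\sum_{n\ge0}\frac{p^n}{n!}(I+ivX)^n
$$
gives the factor $\exp\big(p(e^{1.2/p}-1)\big)\le\exp\big(2(e^{0.6}-1)\big)<6$.
\eop

\head{Theorem 1.} {\it For every $\lambda\in\ell_\infty$,
$$
{\rm dist}(\lambda,FS)\le C\limsup_{p\to\infty}\kappa(\lambda;p)/\sqrt p ,
$$
where the distance is taken in $\ell_\infty$. In particular,
$\kappa(\lambda;p)=o(\sqrt p)$ implies $\lambda\in\overline{FS}$.}

\head{Proof.} Suppose that $\kappa(\lambda;p)\le\delta\sqrt p$ for all
$p\ge\varepsilon^{-2}\ge2$. On the Wiener algebra put
$\langle\lambda,f\rangle=\sum_k\lambda(k)\hat f(k)$. Let $f\in\Pol$ be real, with
$\|f\|_A\le1/2$ and $|f|_\infty\le\varepsilon$. Lemma 1(B) with $p=u^2$ gives
$$
|\langle\lambda,e^{iuf}\rangle|=|(e^{iuX_f}\lambda)(0)|\le6\delta|u|,
\qquad|u|\ge1/\varepsilon .
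$$
Fix an odd $2\pi$-periodic $C^\infty$ function $\phi$ with $\phi(t)=t$ on
$[-1,1]$. Then
$$
f=\varepsilon\phi(f/\varepsilon)
=\varepsilon\sum_{j\ne0}\hat\phi(j)e^{ijf/\varepsilon}.
$$
The series converges in $C^2(\T)$, hence in the Wiener algebra. Therefore
$|\langle\lambda,f\rangle|\le6\delta\sum_j|j\hat\phi(j)|$. Taking real and
imaginary parts, we get
$$
|\langle\lambda,f\rangle|\le C\delta\max(\|f\|_A,\ |f|_\infty/\varepsilon),
\qquad f\in\Pol .
$$
Embed $\Pol$ diagonally in the direct sum of the Wiener algebra and $C(\T)$, and
extend this functional by the Hahn--Banach theorem. We obtain a sequence $\xi$
with $\|\xi\|_\infty\le C\delta$ and a measure $\mu$ such that
$\lambda(k)=\xi(k)+\int e_k\,d\mu$. \eop

\rem{2} The duality in the last step is that of Ramirez's description of
$\overline{FS}$ [16]. Composing with $\phi$ through bounds for $e^{iuf}$ is the
usual device of symbolic calculus. The theory of thin sets suggests that
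$O(\sqrt p)$ might suffice in Theorem 1. Indeed, if $|f|_p\le C\sqrt p\,|f|_2$
for all $p\ge2$ and all $f$ with spectrum in $E$, then $E$ is a Sidon set
(Pisier [15]), and so every bounded sequence supported by $E$ lies in
$\overline{FS}$ (Drury [3]). For general symbols this fails.

\head{Theorem 2.} {\it There is $\lambda\in\ell_\infty$ such that
$\|T_\lambda\|_{p\to p}\le C\sqrt p$ for all $p\ge2$ and
${\rm dist}(\lambda,FS)\ge1/2$.}

\head{Proof.} a) {\it Frequencies.} Let $0<\eta<1/2$ and let $N$ be large. The
number $Q$ of vectors $w\in\Z^N$ with $|w|=\sum|w_j|\le\eta N$ satisfies
$$
Q\le\eta^{-\eta N}\Big(\sum_{j\in\Z}\eta^{|j|}\Big)^N=e^{b(\eta)N},
\qquad b(\eta)\to0\ \mbox{ as }\ \eta\to0 .
$$
We can choose $n_1,\dots,n_N\in[1,Q]$ successively so that
$n=(n_1,\dots,n_N)$ satisfies
\begin{equation}\label{girth}
w\cdot n\ne0\qquad\mbox{whenever }w\in\Z^N,\ 0<|w|\le\eta N .
\end{equation}
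Indeed, each $w$ whose last nonzero coordinate is the $j$-th excludes at most one
value of $n_j$. By the Salem--Zygmund theorem [19], there are signs $s_j$ with
$|\sum_js_j\cos n_jx|_\infty\le C\sqrt{N\log Q}$. Thus
$f(x)=N^{-1}\sum_js_j\cos n_jx$ satisfies
\begin{equation}\label{flat}
\|f\|_A=1,\qquad|f|_\infty\le C\sqrt{b(\eta)} .
\end{equation}
Multiplying all the $n_j$ by one positive integer $D$ preserves (\ref{girth}) and
(\ref{flat}).

b) {\it One block.} Let $h$ be a power of $1/2$ with $h^{\eta/2}\le1/4$, and put
$q=h^{-2}/4$. Consider the nonnegative polynomial
$$
R(x)=\prod_j(1+hs_j\cos n_jx)
=\sum_{w\in\{0,\pm1\}^N}(h/2)^{|w|}s^we_{w\cdot n}(x),
\qquad s^w=\prod_js_j^{w_j}.
$$
The terms with $|w|\le\eta N/2$ have distinct frequencies. The moduli of the
coefficients of all the other terms add up to at most
$2^Nh^{\eta N/2}\le2^{-N}$. Hence $|R|_1=\hat R(0)\le2$. Let $\rho$ be the
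sequence $\hat R$ with its value at $0$ replaced by $0$. Then
\begin{equation}\label{large}
\|T_\rho\|_{p\to p}\le4,\qquad p\ge2 .
\end{equation}

Let $l$ be a positive integer with $ql\le\eta N$. For $1\le k\le l$ let $\rho_k$
be the sequence equal to $(h/2)^ks^w$ at $w\cdot n$, for $w\in\{0,\pm1\}^N$ with
$|w|=k$, and to $0$ elsewhere. We claim that for even $p\le q$
\begin{equation}\label{bon}
|T_{\rho_k}g|_p\le(h\sqrt p)^k|g|_2 .
\end{equation}
Write $T_{\rho_k}g(x)=H(xn)$, where
$$
H(y)=\sum_{|w|=k}a_we^{iw\cdot y},\qquad a_w=(h/2)^ks^w\hat g(w\cdot n).
$$
Since $pk\le\eta N$, (\ref{girth}) gives
$|T_{\rho_k}g|_p=\|H\|_{L_p(\T^N)}$. Multiply the variables $e^{iy_j}$ by
independent random signs. For fixed $y$ this produces a homogeneous Rademacher
chaos of degree $k$. Its coefficients have $\ell_2$ norm at most
$2^{k/2}\|a\|_2$, because $2^k$ vectors $w$ share each support. By Bonami's
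inequality [1], the $L_p$ norm of such a chaos is at most $(p-1)^{k/2}$ times
its $L_2$ norm. So $\|H\|_{L_p}\le(2p)^{k/2}\|a\|_2$, which proves (\ref{bon}).

Put $\sigma=\rho-\rho_1-\dots-\rho_l$. Since $h\sqrt q=1/2$,
$$
\|T_\sigma\|_{q\to q}\le5,\qquad
\|T_\sigma\|_{2\to2}=\|\sigma\|_\infty\le h^l+2^{-N}.
$$
Given $\eta$ and $h$, take first $l$ and then $N$ large. The Riesz--Thorin
theorem then gives $\|T_\sigma\|_{p\to p}\le h^2$ for $2\le p\le q/2$. With
(\ref{bon}) we obtain
\begin{equation}\label{small}
\|T_{\rho-\rho_1}\|_{p\to p}\le3h^2p\quad\mbox{for even }p\le q/2,\qquad
|\langle h^{-1}\rho,f\rangle-1/2|\le h .
\end{equation}

c) {\it The sum of the blocks.} Carry out this construction for $r=1,2,\dots$,
with $\eta_r\to0$ and $h_{r+1}\le h_r/2$. Take $D_r$ larger than $q_r$ times the
sum of all the (already multiplied) $n_j$ of the earlier blocks. The sequences
$\rho^{(r)}$ then have disjoint supports. Put
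$\lambda=\sum_rh_r^{-1}\rho^{(r)}$.

Fix an even $p$. The $n_j$ of all the blocks with $q_r\ge2p$, taken together,
satisfy no relation $w\cdot n=0$ with $0<|w|\le p$. Indeed, the last block
involved contributes a nonzero multiple of its $D_r$, and the earlier ones
contribute less than $D_r$ in modulus. The proof of (\ref{bon}) for $k=1$
therefore applies to the sum of $h_r^{-1}\rho_1^{(r)}$ over these blocks, and
bounds its multiplier norm by $\sqrt p$. By (\ref{large}) and (\ref{small}),
$$
\|T_\lambda\|_{p\to p}\le\sum_{q_r<2p}\frac4{h_r}+\sqrt p
+3p\sum_{q_r\ge2p}h_r\le C\sqrt p .
$$
The case $p=2$ shows that $\lambda$ is bounded, and interpolation covers the
remaining $p$. Finally, $\langle\lambda,f_r\rangle\to1/2$ by (\ref{small}). By
(\ref{flat}), $\|f_r\|_A=1$ and $\langle\xi,f_r\rangle\to0$ for every
$\xi\in FS$. Hence $\|\lambda-\xi\|_\infty\ge1/2$. \eop
\medskip

We turn to the second threshold. We need the following form of the cycle lemma
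of Dvoretzky and Motzkin [4].

\head{Lemma 2.} {\it Let $x_1,\dots,x_t\in[-2,2]$ have average $a>0$. Then at
least $at/2$ of the $t$ cyclic shifts of this sequence have all their partial
sums positive.}

\head{Proof.} Extend the sequence periodically. Let $u_j=x_1+\dots+x_j$, $u_0=0$,
and $v_j=\min_{i\ge j}u_i$. Then $v_j$ is nondecreasing and $v_t-v_0=at$. If
$v_{j+1}>v_j$, then $v_j=u_j<u_i$ for all $i>j$. In that case the shift starting
at $x_{j+1}$ has positive partial sums, and
$v_{j+1}-v_j\le u_{j+1}-u_j\le2$. So this happens for at least $at/2$ indices
$0\le j<t$. \eop
\medskip

The next lemma is the main step. It will be used with two different functionals
$\omega$.

\head{Lemma 3.} {\it Let $\psi\in\Psi$, and let $\omega$ be a bounded linear
functional on $\ell_\infty$ such that
\begin{equation}\label{om}
|\omega(\xi)|\le\kappa(\xi;p,\psi)/\psi(p),\qquad\xi\in\ell_\infty,\ p>2 .
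\end{equation}
Suppose that $\lambda\in\ell_\infty$ satisfies
\begin{equation}\label{hyp}
\liminf_{p\to\infty}\frac{\kappa(\lambda;p,\psi)}{p\,\psi(p)}=0 .
\end{equation}
Then $\omega(XY\lambda)=\omega(YX\lambda)$ for all $X,Y\in\K$.}

\head{Proof.} For an operator $U$ on $\ell_\infty$ put $L(U)=\omega(U\lambda)$.
Put $K(p)=\kappa(\lambda;p,\psi)/\psi(p)$, and let $p\to\infty$ along a sequence
on which $K(p)/p\to0$. A {\it word} is a finite, possibly empty, product of the
letters $X$ and $Y$. In steps a)--c) we show that
\begin{equation}\label{engel}
L\big(U\,[X,[X,W]]\,V\big)=0\qquad\mbox{for all words }U,V,W .
\end{equation}
In these steps the constants may depend on $U,V,W$ and $L$, but not on $p$.

a) {\it A maximal inequality.} Let $n=3\lceil p\rceil$ and $P=P_X$. For
$s\in\{\pm1\}^n$ and $1\le t<n$ define
$$
h_t(s)=L\big(U\,P(s_1)\cdots P(s_t)\,W\,P(s_{t+1})\cdots P(s_n)\,V\big).
$$
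We claim that
\begin{equation}\label{max}
\sum_s\max_t|h_t(s)|\le CK(p).
\end{equation}
Choose $t(s)$ and $c(s)$ with $|c(s)|=1$ so that
$c(s)h_{t(s)}(s)=\max_t|h_t(s)|$. Apply Lemma 1(A) to the string of letters
$$
U\,X\,W\,X\,W\cdots W\,X\,V,
$$
which has $n$ displayed letters $X$ and $n-1$ copies of $W$. The displayed
letters carry the signs $s_1,\dots,s_n$, and each other letter carries an
auxiliary sign. As coefficient take $c(s)$ times the product of the auxiliary
signs belonging to $U$, to $V$, and to the copy of $W$ with number $t(s)$. Sum
over the auxiliary signs. By (\ref{sum}), these three words are restored and the
other copies of $W$ become $I$. So $L(\Pi)$ is the left side of (\ref{max}). The
string has $O(p)$ letters, and (\ref{max}) follows from Lemma 1(A) and
(\ref{om}).

b) {\it Recovering $t$ from $s$.} Put
$$
\alpha_t(s)=\frac1t\sum_{j\le t}s_j,\qquad
\beta_t(s)=\frac1{n-t}\sum_{j>t}s_j,\qquad
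\bar s=\frac1n\sum_{j\le n}s_j .
$$
Since $P(1)$ and $P(-1)$ commute, $h_t(s)$ depends on $s$ only through
$\alpha_t$ and $\beta_t$. Let $\Gamma_t$ be the set of those $s$ for which $t$ is
the unique point of maximum, or the unique point of minimum, of the function
$$
j\mapsto\sum_{i\le j}(s_i-\bar s),\qquad0\le j\le n .
$$
Each $s$ belongs to at most two of the sets $\Gamma_t$.

Fix $t$ with $n/3\le t\le2n/3$. Choose $s$ uniformly at random among the
sequences with prescribed values $\alpha_t=\alpha$ and $\beta_t=\beta$, where
$\alpha>\beta$. Then $\bar s$ is fixed, and
$$
\alpha-\bar s\ge(\alpha-\beta)/3,\qquad\bar s-\beta\ge(\alpha-\beta)/3 .
$$
The point $t$ is the unique point of maximum exactly when both sequences
$$
(s_t-\bar s,\ s_{t-1}-\bar s,\dots,s_1-\bar s),\qquad
(\bar s-s_{t+1},\dots,\bar s-s_n)
$$
have all their partial sums positive. They are independent, and their laws are
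invariant under cyclic shifts. By Lemma 2, $s\in\Gamma_t$ with probability at
least $(\alpha-\beta)^2/36$. For $\alpha<\beta$ the same bound follows by using
the minimum. As $h_t$ is constant on each of these classes,
$$
\sum_s(\alpha_t-\beta_t)^2|h_t(s)|\le36\sum_{s\in\Gamma_t}|h_t(s)| .
$$
Summing over $t$ and using (\ref{max}), we get
\begin{equation}\label{change}
\sum_{n/3\le t\le2n/3}\ \sum_s(\alpha_t-\beta_t)^2|h_t(s)|
\le72\sum_s\max_t|h_t(s)|\le CK(p).
\end{equation}

c) {\it The double commutator.} Consider a product of distinct coordinates of
$s$, of which $a$ have index at most $t$ and $b$ have index greater than $t$. By
(\ref{sum}), its sum against $h_t$ equals $L(UX^aWX^bV)$. Expanding the square
and using $s_j^2=1$, we find
\begin{align*}
\sum_s(\alpha_t-\beta_t)^2h_t(s)={}&L\big(U(X^2W-2XWX+WX^2)V\big)\\
&+\frac{L(U(I-X^2)WV)}t+\frac{L(UW(I-X^2)V)}{n-t}.
\end{align*}
The first term on the right is the left side of (\ref{engel}), and it does not
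depend on $t$ or $n$. Average over $n/3\le t\le2n/3$. By (\ref{change}), the
modulus of that term is at most $C(K(p)+1)/p$, which tends to $0$. This proves
(\ref{engel}). The same statement holds with $X$ and $Y$ interchanged.

d) {\it The single commutator.} Let $\mathcal A$ be the norm closed unital
algebra generated by $X$ and $Y$, and let
$$
J=\{S\in\mathcal A:\ L(USV)=0\ \mbox{ for all }U,V\in\mathcal A\}.
$$
This is a closed two-sided ideal on which $L$ vanishes. Put $Z=[X,Y]$. By what we
have proved, $J$ contains $[X,Z]$, $[Y,Z]$ and $[X,[X,Y^2]]$.

We compute in $\mathcal A/J$. There $Z$ is central, and
$$
0=[X,[X,Y^2]]=[X,2YZ]=2Z^2 .
$$
Also $e^{iuX}Ye^{-iuX}=Y+iuZ$, whence
$$
e^{iuX}e^{iuY}e^{-iuX}e^{-iuY}=e^{-u^2Z}=I-u^2Z .
$$
Take $u=\sqrt p$ and apply $L$. By (\ref{om}) and four applications of
Lemma 1(B),
$$
p\,|L(Z)|\le|L(I)|+6^4K(p).
$$
Hence $L(Z)=0$. \eop
\medskip

For a mean $M$ define an operator by $(\widetilde M\xi)(k)=M(\tau_k\xi)$. Then
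\begin{equation}\label{mean}
\widetilde M\in2\K+2i\K,\qquad
\kappa(\widetilde M\xi;p,\psi)\le\kappa(\xi;p,\psi).
\end{equation}
To see this, write $M$ as the weak$^*$ limit of a net of finitely supported
probability vectors, and regard these as the coefficients of polynomials $f$.
Then $X_f\to\widetilde M$, which gives the inequality. The net $X_{\bar f}$ also
converges, to the operator of the reflected mean. So the operators associated
with $\frac12{\rm Re}\,f$ and $\frac12{\rm Im}\,f$ converge to elements of $\K$.

\head{Theorem 3.} {\it If $\lambda\in\ell_\infty$ is not weakly almost periodic,
then there is $c=c(\lambda)>0$ such that}
$$
\|T_\lambda\|_{p\to p}\ge\kappa(\lambda;p)\ge c\,p,\qquad p\ge2 .
$$

\head{Proof.} Suppose there is no such $c$. Since
$\kappa(\lambda;p)\ge\|\lambda\|_\infty>0$, condition (\ref{hyp}) holds with
$\psi\equiv1$. The functional $\omega(\xi)=\xi(0)$ satisfies (\ref{om}). Given
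sequences of integers $x_i,y_j$, let $M_1(\xi)$ and $M_2(\xi)$ be the limits of
$\xi(x_i)$ and $\xi(y_j)$ along a free ultrafilter. By Lemma 3, (\ref{mean}) and
bilinearity,
$$
(\widetilde M_1\widetilde M_2\lambda)(0)=(\widetilde M_2\widetilde M_1\lambda)(0).
$$
This gives (\ref{dl}), so $\lambda\in WAP$, a contradiction. \eop
\medskip

The order $p$ cannot be increased. The symbol $-i\,{\rm sgn}\,k$ of the Hilbert
transform violates (\ref{dl}) for $x_n=n$, $y_n=-n$, and its $L_p$ norms are
$O(p)$ by M.~Riesz's theorem. Together with Theorems 1--3 this gives:

\head{Corollary 1.} {\it Let $T_\lambda$ act from $L_\infty$ to $G_m$. If $m>1$,
then $\lambda\in WAP$. If $m>2$, then $\lambda\in\overline{FS}$. The first
assertion is false for $m=1$, and the second is false for $m=2$.}

\rem{3} Lower bounds of order $p$ are known for symbols with a specific structure.
Pichorides [14] found the norm of the Hilbert transform. Geiss, Montgomery-Smith
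and Saksman [7] treated smooth homogeneous multipliers by Bourgain's transference
to martingale transforms [2]. Tao [21] proved the converse of Yano's
extrapolation theorem for translation invariant operators, and Tao and Wright [22]
found sharp endpoint bounds for multipliers of Marcinkiewicz type. Theorem 3 needs
only a failure of (\ref{dl}), and this may occur on a set of density zero.

Lemma 3 was suggested by Ryll-Nardzewski's theorem [18] that a random sequence
whose law is invariant under passing to subsequences is exchangeable. Here a
sublinear bound on total variation takes the place of positivity. The statistic
in step b) is the cumulative sum estimator of a change point. The identity
$[X,[X,Y^2]]=2Z^2$ in step d) is familiar from the proof of the
Kleinecke--Shirokov theorem.

\sect{3. APPLICATIONS TO OPERATORS IN $G(\psi)$ SPACES.}

Call $\xi\in\ell_\infty$ {\it null} if
$$
\lim_{N\to\infty}\ \sup_k\frac1N\sum_{j=0}^{N-1}|\xi(k+j)|=0 .
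$$
A sequence is {\it almost periodic} if it is a uniform limit of finite linear
combinations of the sequences $e^{ik\theta}$. Its shifts then form a relatively
compact subset of $\ell_\infty$. We use three classical facts.

(i) Every sequence in $WAP$ is the sum of an almost periodic sequence and a null
sequence (Eberlein [6]).

(ii) All invariant means take the same value $a$ at $\xi$ if and only if
$N^{-1}\sum_{j=0}^{N-1}\xi(k+j)\to a$ uniformly in $k$ (Lorentz [10]).

(iii) A set of integers of positive upper Banach density contains arbitrarily long
arithmetic progressions (Szemer\'edi [20]). This applies to every set whose
indicator has a positive invariant mean.

The Hilbert transform acts from $G(\psi)$ to $G(\nu)$ with $\nu(p)=p\,\psi(p)$.
The next theorem restricts the multipliers which do better.

\head{Theorem 4.} {\it Let $\lambda\in\ell_\infty$ satisfy {\rm(\ref{hyp})} for
some $\psi\in\Psi$. This holds, in particular, if $T_\lambda$ acts from $G(\psi)$
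to $G(\nu)$ and $\liminf_{p\to\infty}\nu(p)/(p\,\psi(p))=0$. Then $\lambda$ is
the sum of an almost periodic sequence and a null sequence. If $\lambda$ takes
only the values $0$ and $1$, then its almost periodic part is the indicator of a
periodic set.}

\head{Proof.} a) We first check that
\begin{equation}\label{id}
\kappa({\bf 1};p,\psi)=\psi(p),\qquad p>2 .
\end{equation}
Only the lower bound needs proof. A supporting line of $q\log\psi(q)$ at $q=p$
gives $a,t>0$ such that $at^{1/q}\le\psi(q)$ for all $q\ge2$, with equality at
$q=p$. Since $\psi(2)\le\psi(p)$, we have $t\le1$. Consider $a$ times the
indicator of an arc of measure $t$. Its Fej\'er means lie in the unit ball of
$G(\psi)$, and their $L_p$ norms tend to $\psi(p)$.

b) If $M$ is an invariant mean, then $\widetilde M\xi=M(\xi){\bf 1}$. By
(\ref{mean}) and (\ref{id}), $\omega=M$ satisfies (\ref{om}). For invariant means
$M_1,M_2$, Lemma 3 gives
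$$
M_2(\lambda)=M(\widetilde M_1\widetilde M_2\lambda)
=M(\widetilde M_2\widetilde M_1\lambda)=M_1(\lambda).
$$
The same applies to $\lambda(k)e^{-ik\theta}$. By (ii), for each $\theta\in\T$
there is a number $a(\theta)$ such that
\begin{equation}\label{coef}
\frac1N\sum_{j=0}^{N-1}\lambda(k+j)e^{-i(k+j)\theta}\to a(\theta)
\qquad\mbox{uniformly in }k .
\end{equation}

c) Let $\Omega$ be the closure of $\{\tau_k\lambda\}$ for pointwise convergence.
It is a compact metrizable space. Fix an invariant mean $M$. The formula
$\int\Phi\,d\mu=M\big(k\mapsto\Phi(\tau_k\lambda)\big)$, $\Phi\in C(\Omega)$,
defines a shift invariant probability measure $\mu$ on $\Omega$. We show that
every $\xi$ in its support belongs to $WAP$.

Take $f,g\in\Pol$ with $|f|_\infty\le1$ and $\|g\|_{G(\psi)}\le1$, and let
$\varepsilon>0$. Consider the set of $k$ such that
$|\lambda(k+l)-\xi(l)|<\varepsilon$ for all $l$ in the spectrum of $f$. Its
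indicator has positive mean $M$, because $\xi$ lies in the support of $\mu$. By
(iii), it contains a progression $b+jd$, $|j|\le\deg g$, with $d\ge1$. The
polynomials
$$
F_y(x)=e_b(x)\,g(xd+y)\,f(x),\qquad y\in\T,
$$
lie in the unit ball of $G(\psi)$, and
$$
|T_\lambda F_y(x)-e_b(x)\,g(xd+y)\,T_\xi f(x)|\le\varepsilon\|f\|_A\|g\|_A .
$$
Take the $L_p$ norm in $(x,y)$ and let $\varepsilon\to0$. This gives
$|g|_p\,|T_\xi f|_p\le\kappa(\lambda;p,\psi)$. By (\ref{id}),
$$
\kappa(\xi;p)\le\kappa(\lambda;p,\psi)/\psi(p),\qquad p>2 .
$$
Now (\ref{hyp}) and Theorem 3 show that $\xi\in WAP$.

d) Let $\xi=\lim_r\tau_{k_r}\lambda$ lie in the support of $\mu$, and let $\xi_1$
be its almost periodic part, given by (i). By (\ref{coef}), the Fourier--Bohr
coefficient of $\xi$ at $\theta$ is $\lim_ra(\theta)e^{ik_r\theta}$. The sequence
$\xi_1$ has the same coefficients. This has two consequences.

First, a subsequence of $\tau_{-k_r}\xi_1$ converges uniformly to an almost
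periodic sequence $\lambda_1$ with coefficients $a(\theta)$. These coefficients
determine $\lambda_1$, so it does not depend on $M$ or $\xi$.

Second, Parseval's identity for $\xi_1$ gives
$$
\lim_N\frac1N\sum_{j=0}^{N-1}|\xi(j)|^2=\sum_\theta|a(\theta)|^2 .
$$
Integrate this over $\xi$. Since $\mu$ is invariant,
$$
M(|\lambda|^2)=\int|\xi(0)|^2\,d\mu=\sum_\theta|a(\theta)|^2=M(|\lambda_1|^2).
$$
All Fourier--Bohr coefficients of $\lambda-\lambda_1$ vanish, so
$M\big((\lambda-\lambda_1)\overline{\lambda_1}\big)=0$. Therefore
$M(|\lambda-\lambda_1|^2)=0$. This holds for every invariant mean, and (ii) shows
that $\lambda-\lambda_1$ is null.

e) If $\lambda^2=\lambda$, then $\lambda_1^2-\lambda_1$ is both almost periodic
and null, hence zero. Distinct shifts of $\lambda_1$ are then at distance $1$
from each other. By compactness there are finitely many of them, so $\lambda_1$
is periodic. \eop

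\head{Corollary 2.} {\it Let $m>0$ and $n>m/(m+1)$. If the projection onto the
frequencies in $E\subset\Z$ acts from $G_m$ to $G_n$, then $E$ differs from a
periodic set by a set of upper Banach density zero. In particular, $E$ has a
uniform density, and this density is rational.}

\rem{4} In Theorem 4 one cannot conclude that $\lambda\in WAP$. The indicator of
$\{3^{2i}+3^{2j+1}:0\le i<j\}$ violates (\ref{dl}). But polynomials with spectrum
in this set satisfy $|f|_p\le Cp|f|_2$ (see [1]), so the projection onto it acts
from $G_1$ to $G_1$.

\sect{4. APPLICATIONS TO THE THEORY OF FOURIER SERIES.}

For a finite set $E\subset\Z$ let $S_Ef=\sum_{k\in E}\hat f(k)e_k$, so that
$S_E=T_{1_E}$. Every rearrangement of the trigonometric system, followed by any
insertion of brackets, has partial sums of the form $S_{E_N}$. We do not require
the sets $E_N$ to be nested, and we put no restriction on their growth.

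\head{Theorem 5.} {\it Let $E_1,E_2,\dots$ be finite subsets of $\Z$ such that,
for every $r$, some $E_N$ contains $r$ consecutive integers. Let $\psi\in\Psi$.
Then there is $c>0$, depending on $(E_N)$ and $\psi$, such that}
$$
\sup_N\kappa(1_{E_N};p,\psi)\ge c\,p\,\psi(p),\qquad p\ge2 .
$$

\head{Proof.} We use an argument of the rising sun type. Fix an irrational
$\theta\in(0,1)$. Let $E=E_N$ contain $a,a+1,\dots,a+r-1$, and put
$$
u(k)=\#\{j\in E:\ j<k\}-\theta k .
$$
This function tends to $+\infty$ as $k\to-\infty$, and it strictly increases on
$[a,a+r]$. So its minimum over the integers $k\le a+r$ is attained at some
$k_0\le a$. For $1\le n\le r$ we have $u(k_0\pm n)\ge u(k_0)$. In terms of
$\xi=\tau_{k_0}1_E$ this says
\begin{equation}\label{sun}
\frac1n\sum_{j=-n}^{-1}\xi(j)\le\theta\le\frac1n\sum_{j=0}^{n-1}\xi(j).
\end{equation}
Let $r\to\infty$ and pass to a pointwise limit along a subsequence. We obtain a
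sequence $\xi$ of zeros and ones which satisfies (\ref{sun}) for all $n\ge1$.
By shift invariance and lower semicontinuity,
$$
\kappa(\xi;p,\psi)\le\sup_N\kappa(1_{E_N};p,\psi),\qquad p\ge2 .
$$

If $\xi$ satisfied (\ref{hyp}), then by Theorem 4 both averages in (\ref{sun})
would tend to the same rational number. That number would equal $\theta$, which
is impossible. This proves the bound for large $p$. On a bounded range of $p$ it
follows from $\kappa(1_E;p,\psi)\ge\psi(2)$ for nonempty $E$. \eop

\head{Corollary 3.} {\it For $\psi,\nu\in\Psi$ the following are equivalent.

{\rm(A)} There are finite sets $E_N$ such that $\|S_{E_N}f-f\|_{G(\nu)}\to0$ for
every $f\in G^0(\psi)$.

{\rm(B)} $\inf_{p\ge2}\nu(p)/(p\,\psi(p))>0$.

{\rm(C)} The ordinary Fourier sums of every $f\in G^0(\psi)$ converge to $f$ in
$G(\nu)$.

In particular, for $G(\psi)=G_m$ and $G(\nu)=G_n$ these statements hold if and
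only if $n\le m/(m+1)$.}

\head{Proof.} Assume (A). Taking $f=e_k$, we see that each integer lies in $E_N$
for all large $N$, so Theorem 5 applies. By the Banach--Steinhaus theorem, the
quantity $\sup_N\kappa(1_{E_N};p,\psi)/\nu(p)$ is bounded in $p$. This gives (B).

Assume (B), and let $S_N=S_{[-N,N]}$. By M.~Riesz's inequality
$|S_Nf|_p\le Cp|f|_p$, the operators $S_N-I$ are uniformly bounded from $G(\psi)$
to $G(\nu)$; this is the argument of [12]. They vanish on each polynomial for
large $N$, so (C) holds. Clearly (C) implies (A). \eop

\rem{5} The solution of Littlewood's problem by Konyagin [9] and by McGehee, Pigno
and Smith [11] bounds the norm of $S_E$ on $L_\infty$ from below by a multiple of
$\log\#E$. For fixed $p$ the size of $E$ does not force a bound of order $p$,
since sets of powers of $2$, however large, have
$\|S_E\|_{p\to p}\le C\sqrt p$. Theorem 5 also has no analogue for the Walsh
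system. Its dyadic partial sums form a martingale, and so they are contractions
of every $G(\psi)$. Thus for Walsh series brackets remove the loss entirely,
while for trigonometric series the index $m/(m+1)$ of [12] remains optimal, for
every $m>0$, under every fixed rearrangement and grouping.

\sect{REFERENCES}

\begin{enumerate}\itemsep0pt
\item A. Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$.
{\it Ann. Inst. Fourier}, 20(2) (1970), 335--402.
\item J. Bourgain. Some remarks on Banach spaces in which martingale difference
sequences are unconditional. {\it Ark. Mat.}, 21 (1983), 163--168.
\item S. W. Drury. Sur les ensembles de Sidon. {\it C. R. Acad. Sci. Paris,
S\'er. A}, 271 (1970), 162--163.
\item A. Dvoretzky, Th. Motzkin. A problem of arrangements. {\it Duke Math. J.},
14 (1947), 305--313.
\item W. F. Eberlein. Abstract ergodic theorems and weak almost periodic
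functions. {\it Trans. Amer. Math. Soc.}, 67 (1949), 217--240.
\item W. F. Eberlein. The point spectrum of weakly almost periodic functions.
{\it Michigan Math. J.}, 3 (1955--56), 137--139.
\item S. Geiss, S. Montgomery-Smith, E. Saksman. On singular integral and
martingale transforms. {\it Trans. Amer. Math. Soc.}, 362 (2010), 553--575.
\item A. Grothendieck. Crit\`eres de compacit\'e dans les espaces fonctionnels
g\'en\'eraux. {\it Amer. J. Math.}, 74 (1952), 168--186.
\item S. V. Konyagin. On a problem of Littlewood. {\it Izv. Akad. Nauk SSSR,
Ser. Mat.}, 45 (1981), 243--265.
\item G. G. Lorentz. A contribution to the theory of divergent sequences.
{\it Acta Math.}, 80 (1948), 167--190.
\item O. C. McGehee, L. Pigno, B. Smith. Hardy's inequality and the $L^1$ norm of
exponential sums. {\it Ann. of Math.}, 113 (1981), 613--618.
\item E. I. Ostrovsky. Exponential Orlicz spaces: new norms and applications.
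arXiv:math/0406534 (2004).
\item E. Ostrovsky, L. Sirota. Fourier series and transforms in Grand Lebesgue
Spaces. arXiv:1010.4305 (2010).
\item S. K. Pichorides. On the best values of the constants in the theorems of
M.~Riesz, Zygmund and Kolmogorov. {\it Studia Math.}, 44 (1972), 165--179.
\item G. Pisier. Ensembles de Sidon et processus gaussiens. {\it C. R. Acad. Sci.
Paris, S\'er. A}, 286 (1978), 671--674.
\item D. E. Ramirez. Uniform approximation by Fourier--Stieltjes transforms.
{\it Proc. Cambridge Philos. Soc.}, 64 (1968), 323--333.
\item W. Rudin. Weak almost periodic functions and Fourier--Stieltjes transforms.
{\it Duke Math. J.}, 26 (1959), 215--220.
\item C. Ryll-Nardzewski. On stationary sequences of random variables and the de
Finetti's equivalence. {\it Colloq. Math.}, 4 (1957), 149--156.
\item R. Salem, A. Zygmund. Some properties of trigonometric series whose terms
have random signs. {\it Acta Math.}, 91 (1954), 245--301.
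\item E. Szemer\'edi. On sets of integers containing no $k$ elements in arithmetic
progression. {\it Acta Arith.}, 27 (1975), 199--245.
\item T. Tao. A converse extrapolation theorem for translation-invariant
operators. {\it J. Funct. Anal.}, 180 (2001), 1--10.
\item T. Tao, J. Wright. Endpoint multiplier theorems of Marcinkiewicz type.
{\it Rev. Mat. Iberoamericana}, 17 (2001), 521--558.
\end{enumerate}

\end{document}
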